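\documentclass{article}

\usepackage{amssymb,amsthm,amsmath,booktabs}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}[proposition]{Assumption}

\def \Prob{\mathbb{P}}
\def \q{\mathbf{q}}
\def \kt{k_t}
\def \kx{k_x}

\begin{document}
\title{A short proof of the vulnerability of retrieval:\\
comparing masses instead of distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker improves the rank of a dataset point by moving it towards the query.
Furon proved that, as the dataset grows, the relative length of this move converges
in distribution to $1-B^{1/\ell}$, where $B$ is a Beta variable and $\ell$ is the
local intrinsic dimension.
This note gives a short elementary proof.
When neighborhoods are measured by their probability masses, the Beta law is exact
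for every dataset size, and the monotonicity of the c.d.f.\ transfers it to the distances.
The proof uses no asymptotic integral, no inverse of the c.d.f., and no theorem on
regular variation.
\end{abstract}

\section{Introduction}
A retrieval system based on Nearest Neighbors (NN) answers a query with the closest
points of its dataset.
An attacker who can edit one of these points can therefore change the answer.
\citet{amsaleg} relate the cost of this attack to the local intrinsic dimension
$\ell$ at the query: the larger $\ell$, the cheaper the attack.

\citet{furon} finds the limit law of this cost.
The relative perturbation that turns the $\kx$-th neighbor into the $\kt$-th one,
with $\kt<\kx$, converges in distribution to $1-B^{1/\ell}$ with
$B\sim Beta(\kt,\kx-\kt)$.
This is the main result of that paper (its Proposition~4.2).

Our contribution is a simpler proof of this result.
The two neighbors define two balls centered on the query.
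The cost of the attack depends on the ratio of their radii, whose law involves both
the size of the dataset and the distribution of the data.
We never compute this law.
We look at the ratio of their \emph{masses}, whose law involves neither, and we
observe that a bound on one ratio is a bound on the other.

Section~\ref{sec:Related} reviews the earlier proofs and Section~\ref{sec:Problem}
sets the model.
Section~\ref{sec:Stat} contains the whole proof.
Section~\ref{sec:Discussion} lists some by-products, which are the only purpose of
the appendices.

\section{Related Work}
\label{sec:Related}

\subsection{Proofs of the Vulnerability}
The analysis of \citet{amsaleg} leads to the deterministic threshold
$1-(\kt/\kx)^{1/\ell}$.
\citet{furon} shows that the cost remains random in the limit when the ranks are fixed.
His proof integrates the joint density of two order statistics.
After two changes of variables, the c.d.f.\ of the cost is a mixture of incomplete
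beta functions involving the inverse c.d.f.\ of the distances.
Laplace's method and the asymptotics of the Gamma function then give its limit.

\subsection{Ratios of Order Statistics}
Such limits have a longer history in extreme value theory.
\citet{smid} characterize regular variation by the quotients of consecutive order
statistics, and \citet{balakrishnan} study the ratio of two arbitrary ones.
We have not consulted the full text of these two articles, and our comparison does
not cover them.
For a homogeneous Poisson process, the law of the ratio of two NN distances is a
tool for dimension estimation~\citep{denti,ong}.

The closest work is by \citet{ipsen}.
They obtain the same limit for the ordered points of a Poisson process with a
regularly varying intensity, in two ways that can be adapted to a sample of fixed size.
The first (their Theorem~3.1 and Proposition~4.1, following \citet{kevei}) represents
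the points as images of sums of exponential variables under an inverse function.
It then calls on the theorem that the inverse of a regularly varying function is
regularly varying~\citep{bingham}, and on the Beta--Gamma identity.
The second (their Proposition~4.3) conditions on one of the two points, finds the
limit of the resulting binomial sum, and integrates the conditioning out.

The ingredients of our proof are classical.
That the masses cut out by order statistics are distribution-free goes back to
\citet{wilks}.
Proposition~\ref{prop:Mass} is a known fact on uniform samples
\citep{malmquist,renyi}, proved again here for completeness.
Comparing order statistics through a monotone map is in the spirit of \citet{barlow},
and monotonicity is also what underlies the inversion theorem mentioned above.
Our point is that, applied directly to the sample, it makes the other tools unnecessary.

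\section{Problem Statement}
\label{sec:Problem}

\subsection{The Relative Amount of Perturbation}
Let $D_1,\ldots,D_n$ be the distances from a query $\q$ to the $n$ points of a dataset,
and let $1\leq\kt<\kx\leq n$ be two ranks.
We keep the notation of \citet{furon}: $T_n$ is the $\kt$-th smallest distance and
$X_n$ is the $\kx$-th smallest.
The shortest move that brings the $\kx$-th neighbor within distance $T_n$ of $\q$ has
length $X_n-T_n$.
Dividing by the initial distance gives the relative amount of perturbation
\[
\Delta_n := 1-T_n/X_n .
\]

\subsection{Statistical Model}
\begin{assumption}
\label{ass:1}
The distances $D_1,\ldots,D_n$ are independent, with a common c.d.f.\ $F$ that is
continuous on $\mathbb{R}$.
\end{assumption}

\begin{assumption}
\label{ass:2}
$F$ varies regularly at $0^+$ with index $\ell>0$. That is, $F(x)>0$ for $x>0$ and,
for every $\lambda>0$,
\begin{equation}
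\label{eq:RV}
\lim_{x\to0^+}\frac{F(\lambda x)}{F(x)}=\lambda^\ell .
\end{equation}
\end{assumption}

These are the hypotheses of \citet{furon}, except that we do not ask for a density.
The function $F$ may have flat parts.
Note that $X_n>0$, and hence $F(X_n)>0$, almost surely.

\section{Statistics of the Relative Perturbation}
\label{sec:Stat}

\subsection{Finite dataset size $n$}
The ball of radius $x$ around $\q$ has mass $F(x)$.
The ratio of the masses of our two balls is therefore
\[
B_n := F(T_n)/F(X_n).
\]

\begin{proposition}
\label{prop:Mass}
Under Assumption~\ref{ass:1}, $B_n\sim Beta(\kt,\kx-\kt)$ for every $n\geq\kx$.
\end{proposition}
\begin{proof}
Since $F$ is continuous, the masses $F(D_i)$ are independent and uniform on $[0,1]$.
Once sorted, they form a uniform point of the simplex $\{0<u_1<\cdots<u_n<1\}$,
and $B_n=u_{\kt}/u_{\kx}$.
Freeze $u_{\kx},\ldots,u_n$ and divide the other coordinates by $u_{\kx}$.
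Whatever the frozen values, the result is a uniform point of
$\{0<v_1<\cdots<v_{\kx-1}<1\}$, and $B_n=v_{\kt}$.
The section $v_{\kt}=s$ of this simplex has $\kt-1$ ordered coordinates in $(0,s)$
and $\kx-\kt-1$ in $(s,1)$.
Its volume is thus proportional to $s^{\kt-1}(1-s)^{\kx-\kt-1}$, which is the Beta
density up to a constant.
\end{proof}

\subsection{Infinite dataset size $n\to+\infty$}
It remains to go back from masses to distances.

\begin{proposition}[Main result]
\label{prop:Main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, fix the ranks $1\leq\kt<\kx$ and let
$B\sim Beta(\kt,\kx-\kt)$.
Then $\Delta_n\to1-B^{1/\ell}$ in distribution as $n\to+\infty$.
\end{proposition}
\begin{proof}
Fix $\lambda\in(0,1)$ and two numbers $a<\lambda^\ell<b$.
By~\eqref{eq:RV}, there is $r>0$ such that
\begin{equation}
\label{eq:Frame}
aF(x)\leq F(\lambda x)\leq bF(x)\qquad\text{for } 0<x\leq r.
\end{equation}
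Since $F$ is nondecreasing, on the event $\{X_n\leq r\}$ we have
\begin{equation}
\label{eq:Imply}
B_n<a\quad\Longrightarrow\quad T_n\leq\lambda X_n\quad\Longrightarrow\quad B_n\leq b.
\end{equation}
Indeed, $B_n<a$ gives $F(T_n)<F(\lambda X_n)$, and $T_n\leq\lambda X_n$ gives
$F(T_n)\leq F(\lambda X_n)\leq bF(X_n)$.
Set $\varepsilon_n:=\Prob(X_n>r)$. As $B_n$ has the law of $B$,
\begin{equation}
\label{eq:Sandwich}
\Prob(B<a)-\varepsilon_n\;\leq\;\Prob(T_n/X_n\leq\lambda)\;\leq\;\Prob(B\leq b)+\varepsilon_n .
\end{equation}
The event $\{X_n>r\}$ means that fewer than $\kx$ of the $n$ distances fall in $[0,r]$.
Each does so with probability $F(r)>0$, hence $\varepsilon_n\to0$.
Let $n\to+\infty$, and then let $a$ and $b$ tend to $\lambda^\ell$.
Since $B$ has no atom,
$\Prob(T_n/X_n\leq\lambda)\to\Prob(B\leq\lambda^\ell)=\Prob(B^{1/\ell}\leq\lambda)$.
So $T_n/X_n=1-\Delta_n$ converges in distribution to $B^{1/\ell}$.
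\end{proof}

\section{Discussion}
\label{sec:Discussion}

\subsection{Comparison with the Earlier Proofs}
Each proof has to produce the Beta law and to pass to the limit.
Table~\ref{tab:Compare} shows how this is done.

\begin{table}[ht]
\caption{Tools used by the proofs.}
\label{tab:Compare}
\begin{center}
\small
\begin{tabular}{p{0.21\textwidth}p{0.34\textwidth}p{0.33\textwidth}}
\toprule
proof & origin of the Beta law & passage to the limit\\
\midrule
\citet{furon} & joint density, two changes of variables, inverse of $F$
 & Laplace's method, asymptotics of the Gamma function\\[2pt]
\citet{ipsen}, first & representation by exponential sums, Beta--Gamma identity
 & inversion theorem for regularly varying functions\\[2pt]
\citet{ipsen}, second & conditional law of the points, binomial sum
 & rescaling by the inverse, limit under an integral\\[2pt]
this note & section of a simplex & the implications~\eqref{eq:Imply}\\
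\bottomrule
\end{tabular}
\end{center}
\end{table}

The first proof of \citet{ipsen} is very short once its three inputs are granted.
For a sample of fixed size, however, the representation and the Beta--Gamma identity
already imply Proposition~\ref{prop:Mass}, which is all that we need.
The inversion theorem is dropped: we use only the definition~\eqref{eq:RV}, at the
single value $\lambda$ under study.

The two other proofs derive a conditional probability that depends on $F$, and must
take its limit while averaging it against a law that also varies.
Here, coordinates are frozen only in a uniform sample, where the outcome does not
depend on their values. Nothing is left to average.

\subsection{By-products}
Inequality~\eqref{eq:Sandwich} is not asymptotic: it holds for all $\kt<\kx\leq n$
whenever~\eqref{eq:Frame} does.
For instance, if $F(x)=cx^\ell$ on $[0,r]$, we may take $a=b=\lambda^\ell$.
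The c.d.f.\ of $\Delta_n$ is then within $\varepsilon_n$ of its limit.
If $F(x)=x^\ell$ on $[0,1]$, the limit law is exact for every $n\geq\kx$.

\citet{furon} also considers pushing a point away from the query, with $\kt>\kx$ and
a relative perturbation $T_n/X_n-1$.
Exchanging the ranks in Proposition~\ref{prop:Main} recovers his limit $B^{-1/\ell}-1$,
where now $B\sim Beta(\kx,\kt-\kx)$.

Two more extensions follow from the same argument.
Both can also be obtained from standard extreme value theory, and we claim no novelty
for their statements.
The first allows ties between the distances.

\begin{proposition}
\label{prop:Atoms}
Proposition~\ref{prop:Main} remains true if the continuity of $F$ is removed from
Assumption~\ref{ass:1}.
\end{proposition}
\begin{proof}
This is done in Appendix~\ref{app:A}.
\end{proof}

The second gives a regime in which the threshold of \citet{amsaleg} is sharp.

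\begin{proposition}
\label{prop:Growing}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let the ranks $\kt<\kx$ depend on $n$,
with $\kx\to+\infty$, $\kx/n\to0$ and $\kt/\kx\to\rho\in[0,1]$.
Then $\Delta_n\to1-\rho^{1/\ell}$ in probability.
\end{proposition}
\begin{proof}
This is done in Appendix~\ref{app:B}.
\end{proof}

\section{Conclusion}
The two parts of the limit $1-B^{1/\ell}$ found by \citet{furon} have separate origins.
The variable $B$ is the ratio of the masses of two neighborhoods, and its law depends
on the ranks alone.
The exponent $1/\ell$ converts small masses into radii.
The size of the dataset matters only because it makes these neighborhoods small.

\appendix
\section{Proof of Proposition~\ref{prop:Atoms}}
\label{app:A}
We have $F(0)=0$, for otherwise the limit in~\eqref{eq:RV} would be $1$ for every
$\lambda$. So $X_n>0$ almost surely.
Take $U_1,\ldots,U_n$ independent and uniform on $(0,1)$, and realize the distances as
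$D_i:=\min\{x:F(x)\geq U_i\}$.
Then $D_i\leq x$ if and only if $U_i\leq F(x)$.
The same equivalence links the $i$-th smallest distance to the $i$-th smallest uniform
variable $U_{(i)}$.

Redefine $B_n:=U_{(\kt)}/U_{(\kx)}$.
It has the law $Beta(\kt,\kx-\kt)$ by Proposition~\ref{prop:Mass} applied to the
uniform sample. Fix $\lambda\in(0,1)$. The equivalence gives
\[
T_n\leq\lambda X_n\quad\Longleftrightarrow\quad B_n\leq R_n:=F(\lambda X_n)/U_{(\kx)}.
\]
For any $\mu\in(0,1)$, it also gives $F(\mu X_n)<U_{(\kx)}\leq F(X_n)$, so that
\[
\frac{F(\lambda X_n)}{F(X_n)}\leq R_n\leq\frac{F(\lambda X_n)}{F(\mu X_n)}.
\]
Given $a<\lambda^\ell<b$, choose $\mu$ with $(\lambda/\mu)^\ell<b$.
By~\eqref{eq:RV}, there is $r>0$ such that $a\leq R_n\leq b$ on $\{X_n\leq r\}$, for
all $n$.
Hence~\eqref{eq:Imply} holds on this event, and the rest of the proof of
Proposition~\ref{prop:Main} is unchanged.

\section{Proof of Proposition~\ref{prop:Growing}}
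\label{app:B}
The radius $r$ in~\eqref{eq:Frame} does not depend on the ranks,
so~\eqref{eq:Sandwich} holds with $B_n$ in place of $B$.
The fraction of the distances lying in $[0,r]$ tends in probability to $F(r)>0$,
whereas $\kx/n\to0$. Thus $\varepsilon_n\to0$ again.
By Proposition~\ref{prop:Mass}, $B_n$ has mean $\kt/\kx$ and variance at most
$1/(4(\kx+1))$. Hence $B_n\to\rho$ in probability.

Let $\lambda\in(0,1)$.
If $\lambda^\ell<\rho$, choosing $b\in(\lambda^\ell,\rho)$ gives
$\Prob(T_n/X_n\leq\lambda)\to0$.
If $\lambda^\ell>\rho$, choosing $a\in(\rho,\lambda^\ell)$ gives
$\Prob(T_n/X_n\leq\lambda)\to1$.
Since $T_n/X_n$ lies in $[0,1]$, it converges in probability to $\rho^{1/\ell}$.

\end{document}
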